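# A short proof of the anisotropic twicing theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When measured Fourier magnitudes are combined with the phases of a homologous structure, the features missing from that structure appear at half weight. Bhamre, Zhang and Singer (2017) found the matrix that replaces this factor of one half in autocorrelation analysis for cryo-EM, where the missing phases are orthogonal or unitary matrices. Their proof expands a closed form of the least squares estimator that involves a matrix inverse and a matrix square root. We give a shorter, self-contained proof that uses neither the closed form nor any perturbation theory of matrix functions. The estimator satisfies a polynomial equation, and the theorem follows by multiplying out this equation and changing the sign or phase of one random vector. The same argument gives an explicit quadratic remainder and covers singular and rectangular matrices.

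## 1. Introduction

A diffraction experiment records the magnitudes of Fourier coefficients and loses their phases. Molecular replacement (Rossmann & Blow, 1962) takes the phases from a similar structure that is already known. On average this recovers half of the difference between the two structures, so the estimated difference is doubled (Main, 1979). The correction is called twicing, after Tukey (1977).

Kam's autocorrelation analysis for cryo-EM (Kam, 1980) leads to a matrix version of the problem. An unknown real or complex $N\times D$ matrix $A$ is to be estimated from $C=AA^*$ and a known matrix $B=A-E$, where $E$ is small. Borrowing the phases of $B$ corresponds to taking

$$
\hat A_{\rm LS}\in\operatorname*{arg\,min}_{Y:\;YY^*=C}\|Y-B\|_F. \tag{1}
$$

Bhamre, Zhang and Singer (2017, Theorem 4.1) computed the bias of this estimator to first order in $E$. The bias depends on the direction in the eigenbasis of $C$, and they named its removal anisotropic twicing.

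Their proof is the only one we know of. It solves (1) by a singular value decomposition and rewrites the solution as $(B^*)^{-1}(B^*CB)^{1/2}$. It then expands the inverse, expands the square root by a separate lemma, and multiplies and simplifies the two expansions. The result is averaged entry by entry, using the second moments of Haar measure.

In this paper we start instead from the identity

$$
\hat A_{\rm LS}\,B^*\hat A_{\rm LS}=CB. \tag{2}
$$

The complex scalar case illustrates its use. There (2) reads $\hat a^2\bar b=|a|^2b$. Substituting $\hat a=a-x$ and $b=a-e$ and multiplying out gives the classical expansion

$$
x=\frac e2-\frac{a^2}{|a|^2}\,\frac{\bar e}{2}+O(|e|^2).
$$

The second term changes sign when $a$ is rotated by a right angle, so it has mean zero when the phase of $a$ is uniform. These two steps, multiplying out and changing a sign, also prove the matrix theorem.

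The plan of linearizing and then averaging is that of Bhamre *et al.* (2017), and our intermediate formula (9) is equivalent to the expansion they reach. The other ingredients have precedents too. Identity (2) follows from the symmetry condition of the orthogonal Procrustes problem (Schönemann, 1966). It is a form of the Riccati equation for optimal transport between Gaussians (see Bhatia *et al.*, 2019). Linearizing to a Sylvester equation is a standard way to study the polar decomposition (see Kenney & Laub, 1991; Gawlik & Leok, 2016). A Sylvester equation also gives the projection onto the tangent space of the feasible set in (1) (Journée *et al.*, 2008, Theorem 8). Our contribution is the short route from (2) to the bias. No result from these works is assumed.

In Sec. 2 we recall the setting and the probabilistic model. In Sec. 3 we state the theorem and deduce the unbiased estimator, for square and for rectangular matrices. Sec. 4 concludes, and the complete proof is in the appendix (Sec. 5).

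## 2. Least Squares in Orthogonal Extension

In Kam's theory, the spherical harmonic coefficients of degree $l$ of the Fourier transformed molecule form a matrix $A$ with $D=2l+1$ columns. Projection images with uniformly distributed viewing directions determine $C=AA^*$. Orthogonal Extension (Bhamre *et al.*, 2015) estimates $A$ by (1), with $B$ the coefficient matrix of a homologous molecule.

We use the model of Bhamre *et al.* (2017). Fix $N\times D$ matrices $F\ne0$ and $E$, and let

$$
C=FF^*,\qquad A=FV,\qquad B=A-E. \tag{3}
$$

Here $V$ is Haar distributed on $\mathrm O(D)$ in the real case and on $\mathrm U(D)$ in the complex case. In the real case all matrices are real, and "unitary" means orthogonal.

The feasible set in (1) is compact, so a minimizer exists. If there are several, $\hat A_{\rm LS}$ may be any measurable choice. Constants in $O(\cdot)$ depend only on $C$ and the dimensions, and in particular not on $V$.

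## 3. Bias Correction: Anisotropic Twicing

The following is the theorem of Bhamre *et al.* (2017), with their remainder $o(\|E\|_F)$ sharpened and with singular $C$ allowed.

**Theorem 3.1.** *Let $N=D$, and write $C=U\operatorname{diag}(\sigma_1^2,\dots,\sigma_D^2)U^*$ with $U$ unitary and $\sigma_i\ge0$. In the model (3),*

$$
\mathbb E[A-\hat A_{\rm LS}]=UTU^*E+O(\|E\|_F^2), \tag{4}
$$

*where $T$ is diagonal, $T_{ii}=0$ if $\sigma_i=0$, and otherwise*

$$
T_{ii}=\begin{cases}
\dfrac1D\Big[-\dfrac12+\displaystyle\sum_{j=1}^D\frac{\sigma_i^2}{\sigma_i^2+\sigma_j^2}\Big]&\text{in the real case},\\[3ex]
\dfrac1D\displaystyle\sum_{j=1}^D\frac{\sigma_i^2}{\sigma_i^2+\sigma_j^2}&\text{in the complex case}.
\end{cases} \tag{5}
$$

*For every $E$, the remainder in (4) has Frobenius norm at most $8\sigma_{\max}\sigma_{\min}^{-2}\|E\|_F^2$, where $\sigma_{\max}$ and $\sigma_{\min}$ are the largest and smallest positive $\sigma_i$.*

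Since $T_{ii}\le1-1/(2D)$, the matrix $I-T$ is invertible. By (4), $\mathbb E[\hat A_{\rm LS}-B]=U(I-T)U^*E+O(\|E\|_F^2)$. The anisotropic twicing estimator

$$
\hat A_{\rm AT}=B+U(I-T)^{-1}U^*(\hat A_{\rm LS}-B) \tag{6}
$$

therefore satisfies $\mathbb E[\hat A_{\rm AT}-A]=O(\|E\|_F^2)$. For a complex scalar, $T=1/2$ and (6) is ordinary twicing.

### 3.1. A misprint in the original statement

Bhamre *et al.* (2017) print (5) with $\lambda_i^2$ in place of $\sigma_i^2$, and call $\lambda_i$ the eigenvalues of $C$. Their appendix derives (5) as written here, with the singular values $\sigma_i$ of $A$, so the eigenvalues of $C$ should read $\lambda_i^2$.

The correction is necessary. In the real case with $C=\operatorname{diag}(4,1)$, formula (5) gives $T_{11}=2/5$, whereas the literal reading gives $8/17$.

### 3.2. Extension to the setting $N\neq D$

Both rectangular cases reduce to Theorem 3.1.

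If $N>D$, order the eigenvalues of $C$ so that $\sigma_i=0$ for $i>D$. The last $N-D$ rows of $U^*Y$ vanish for every feasible $Y$. Deleting these rows from $U^*Y$ and $U^*B$ leaves an equivalent square problem. This is the reduction of Bhamre *et al.* (2017, Sec. 4.2).

If $N<D$, append $D-N$ zero rows to $F$ and $E$. Every feasible $Y$ then has the same zero rows, so the problem is unchanged. The theorem applies because it allows singular $C$.

Thus (4)–(6) hold for all $N$ and $D$, with $T$ of size $N\times N$ and $\sigma_j=0$ for $N<j\le D$.

For $N<D$, Bhamre *et al.* (2017) propose a heuristic estimator $\hat A_{\rm H}$ without claiming that it is unbiased. It applies the $N\times N$ estimator within the row space of $B$. We can now find its bias.

Let $C$ be invertible and $\|E\|_F<\sigma_{\min}$, so that $B$ has rank $N$. By (2), the matrix $\hat A_{\rm LS}B^*$ is invertible and $\hat A_{\rm LS}$ has the same row space as $B$. Restricting to this row space therefore does not change the minimizers. Hence $\hat A_{\rm H}$ is (6) with $T$ replaced by the matrix $T^{(N)}$ of the $N\times N$ problem.

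By (5), $DT=NT^{(N)}+(D-N)I$, that is, $I-T=\frac ND(I-T^{(N)})$. It follows that

$$
\hat A_{\rm H}-B=\frac ND(\hat A_{\rm AT}-B),\qquad \mathbb E[\hat A_{\rm H}-B]=\frac ND\,E+O(\|E\|_F^2).
$$

In the model (3), the heuristic correction must be multiplied by $D/N$ to be unbiased to first order.

## 4. Conclusion

The bias of the least squares estimator can be computed without solving the least squares problem. It is enough to know that the estimator lies within $2\|E\|_F$ of $A$ and satisfies (2). The only divisions in the proof are by the numbers $\sigma_i^2+\sigma_j^2$. This is why the argument also covers singular $C$, and with it the case $N<D$, which occurs at high degrees $l$ in cryo-EM.

## 5. Appendix: Proof of Theorem 3.1

### 5.1. An equation for $\hat A_{\rm LS}$

Write $\hat A=\hat A_{\rm LS}$ and $X=A-\hat A$. Since $A$ is feasible in (1),

$$
\|X\|_F\le\|A-B\|_F+\|\hat A-B\|_F\le2\|E\|_F. \tag{7}
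$$

If $K^*=-K$, then $\hat Ae^{tK}$ is feasible for all real $t$. The derivative of $\|\hat Ae^{tK}-B\|_F^2$ at $t=0$, which is $-2\operatorname{Re}\operatorname{tr}(B^*\hat AK)$, therefore vanishes. As this holds for all such $K$, the matrix $B^*\hat A$ is Hermitian. Hence $\hat AB^*\hat A=\hat A\hat A^*B=CB$, which is (2):

$$
(A-X)(A-E)^*(A-X)=C(A-E).
$$

Multiplying out and using (7), we get

$$
CX+XA^*A=CE-AE^*A+O(\|E\|_F^2). \tag{8}
$$

### 5.2. Averaging over $V$

The rows of $U^*F$ are orthogonal with lengths $\sigma_i$, so $F=U\operatorname{diag}(\sigma_i)\,Q$ for a fixed unitary $Q$. Thus $A=\sum_j\sigma_ju_jv_j^*$, where the $u_j$ are the columns of $U$ and the $v_j^*$ are the rows of the Haar distributed matrix $QV$. We must show, for each $i$, that

$$
u_i^*\,\mathbb E[X]=T_{ii}\,u_i^*E+O(\|E\|_F^2).
$$

If $\sigma_i=0$, then $u_i^*X=0$, because $u_i^*A$ and $u_i^*\hat A$ both have squared length $u_i^*Cu_i=0$. If $\sigma_i>0$, multiply (8) by $u_i^*$ on the left and by $v_jv_j^*$ on the right:

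$$
u_i^*X\,v_jv_j^*=\frac{\sigma_i^2}{\sigma_i^2+\sigma_j^2}\,u_i^*E\,v_jv_j^*-\frac{\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\,(v_i^*E^*u_j)\,v_j^*+O(\|E\|_F^2). \tag{9}
$$

The matrices $v_jv_j^*$ are identically distributed and sum to $I$, so each has mean $I/D$. This gives the mean of the first term on the right. For the second term, note that multiplying one row by a scalar of modulus one preserves Haar measure.

- If $j\ne i$, the second term changes sign under $v_j\mapsto-v_j$, so its mean is zero.
- If $j=i$ in the complex case, it changes sign under $v_i\mapsto\sqrt{-1}\,v_i$, so its mean is again zero.
- If $j=i$ in the real case, it cancels the first term, since $v_i^*E^*u_i=u_i^*Ev_i$.

Summing (9) over $j$ and taking expectations now gives

$$
u_i^*\,\mathbb E[X]=\frac1D\sum_j\frac{\sigma_i^2}{\sigma_i^2+\sigma_j^2}\;u_i^*E+O(\|E\|_F^2),
$$

where the summand with $j=i$, equal to $\frac12$, is omitted in the real case. This proves (4) and (5).

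### 5.3. The constant in the remainder

This step is needed only for the explicit bound, which is not part of the original theorem. The remainder in (8) is exactly

$$
Z=XA^*X+AE^*X+XE^*\hat A.
$$

Both $A$ and $\hat A$ have operator norm $\sigma_{\max}$, so (7) gives $\|Z\|_F\le(4+2+2)\,\sigma_{\max}\|E\|_F^2$.

The remainder in (4) is the mean of the matrix

$$
\sum_{i:\,\sigma_i>0}\ \sum_j\frac{u_i^*Zv_j}{\sigma_i^2+\sigma_j^2}\,u_iv_j^*.
$$

The matrices $u_iv_j^*$ are orthonormal, so this matrix has Frobenius norm at most $\|Z\|_F/\sigma_{\min}^2\le8\sigma_{\max}\sigma_{\min}^{-2}\|E\|_F^2$. ∎
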